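# Band-MARINA: The Bit Complexity of Non-Convex Distributed Learning for Every Smoothness Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

MARINA (Gorbunov et al., 2021) finds an $\varepsilon$-stationary point of an average of $n$ smooth non-convex functions on $\mathbb R^d$ with about $\sqrt n\,dL\Delta/\varepsilon^2$ bits of communication. This bound charges every direction the same price, however flat the losses are along it. We determine the true price. If the local losses are smooth with respect to a matrix with eigenvalues $L=\lambda_1\ge\dots\ge\lambda_d$, then the optimal number of bits for small $\varepsilon$ is

$$\frac{\Delta}{\varepsilon^2}\sum_j\min\Big\{n\lambda_j,\ \sqrt{n\lambda_1\lambda_j}\Big\},$$

up to polylogarithmic factors and polylogarithmically many leading terms. A new method, Band-MARINA, attains this bound. The lower bound holds for each matrix separately and for all randomized protocols, with arbitrary messages and unlimited local computation, once $n$ exceeds a polylogarithmic threshold. For spectra $\lambda_j=Lj^{-\alpha}$ with $\alpha>1$, the factor $\sqrt n\,d$ becomes $n^{\max\{1/\alpha,1/2\}}$. We also give a dimension-free method for unknown, worker-dependent matrices, and show that the gain can vanish when Hessian eigenvectors are allowed to rotate.

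## 1 Introduction

Consider $n$ workers and a server that jointly solve

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where the non-convex loss $f_i$ is known only to worker $i$. For large models, the main cost is often the number of bits that the workers upload.

Two mechanisms reduce this cost. The first uses *many workers*. MARINA compresses gradient differences, lets the errors average out, and saves a factor $\sqrt n$ over gradient descent. Its cost remains proportional to $dL$. The second uses *flat directions*. If all workers project onto common random vectors, then $dL$ can be replaced by the trace of a smoothness matrix (Yue et al., 2023). That cost remains proportional to $n$.

The experiments of Gorbunov et al. (2021) already suggest that $d$ is the wrong parameter. On ResNet-18, their five workers kept under 1% of the coordinates, for which MARINA's bound predicts a stepsize about 50 times smaller. The tuned stepsize fell only from 3.5 to 0.95. We therefore ask whether the two mechanisms can be combined, and what should replace $\sqrt n\,dL$.

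**Table 1.** Coefficient of $\Delta/\varepsilon^2$ in the total number of bits for small $\varepsilon$, under Assumptions 1.1 and 1.2. Logarithms are omitted.

| Method | Citation | General spectrum | $\lambda_j=Lj^{-\alpha}$, $\alpha>1$ |
|---|---|---|---|
| MARINA, DASHA | Gorbunov et al. (2021); Tyurin & Richtárik (2023) | $\sqrt n\,dL$ | $\sqrt n\,dL$ |
| Common projections⁽¹⁾ | cf. Yue et al. (2023) | $n\sum_j\lambda_j$ | $nL$ |
| Sketch-MARINA (matrix unknown) | Thm. 4.1 (new) | $\sum_j\min\{n\lambda_j,\sqrt nL\}$ | $n^{(1+1/\alpha)/2}L$ |
| Band-MARINA | Thm. 2.1 (new) | $\sum_j\min\{n\lambda_j,\sqrt{nL\lambda_j}\}$ | $n^{\max\{1/\alpha,1/2\}}L$ |
| Lower bound, all protocols⁽²⁾ | Thm. 3.1 (new) | $\sum_j\min\{n\lambda_j,\sqrt{nL\lambda_j}\}$ | $n^{\max\{1/\alpha,1/2\}}L$ |

⁽¹⁾ A step along a common Gaussian vector costs one scalar per worker and lowers $f$ by $\Omega(\|\nabla f\|^2/\sum_j\lambda_j)$ in expectation. ⁽²⁾ Polylogarithmically many leading terms are excluded.

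### 1.1 Contributions

- **An optimal method.** Band-MARINA splits the spectrum into dyadic bands and tracks each band of the gradient at its own frequency. Its rate is never worse than either earlier rate, up to logarithms, and can be polynomially better than both.
- **A matching lower bound for every matrix.** We assume nothing about compressors, linear spans or oracles. Every worker knows its entire function. The hard instances need only polylogarithmically many auxiliary dimensions, so they fit under rapidly decaying spectra.
- **Unknown matrices.** Sketch-MARINA needs only two scalar bounds on the matrices, which may differ across workers. It replaces $d$ by an effective dimension.
- **Rotating Hessians.** If only the operator and nuclear norms of the Hessians are bounded, no protocol improves on the better of the two earlier rates by more than logarithms.

### 1.2 Related Work

**Compressed Gradient Differences.** MARINA builds on the recursive estimators of SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021). Our tracker is the client-sampling estimator of PP-MARINA (Gorbunov et al., 2021), with sample sizes set by the distance travelled. Normalized steps were already used in SPIDER.

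**Matrix Smoothness.** Safaryan et al. (2021) used smoothness matrices to design compressors for convex problems. Li et al. (2023) added matrix stepsizes to MARINA and measured stationarity in a determinant-normalized norm. We keep the Euclidean criterion. Optimization in random subspaces is an established idea (e.g., Cartis et al., 2022). Our addition is an embedding lemma that keeps one subspace valid for $\sqrt n$ adaptive steps.

**Lower Bounds.** The bounds of Huang et al. (2022), He et al. (2023) and Tyurin (2025) concern prescribed compressors and restricted algorithms. Peng et al. (2026) prove a $\sqrt n$ lower bound on gradient queries by hiding a signal of strength $n^{-1/2}$ in every component, and we use the same scaling. For unrestricted protocols, Tsitsiklis & Luo (1987) and Korhonen & Alistarh (2021) obtain bounds logarithmic in $1/\varepsilon$. Hiding a path in a potential is standard in local search (Hubáček & Yogev, 2017; Babichenko et al., 2019). Our nested schedule resembles the checkpointing of Bennett (1989). The use of reverse hypercontractivity in a converse follows Liu et al. (2020).

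### 1.3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_A^2=u^\top Au$.

**Assumption 1.1 (Initial gap).** $f(0)-\inf f\le\Delta$.

**Assumption 1.2 (Matrix smoothness).** There is a matrix $A\succeq0$, with eigenvalues $L=\lambda_1\ge\dots\ge\lambda_d$, such that for all $i,x,y,u$,

$$|\langle\nabla f_i(x)-\nabla f_i(y),u\rangle|\le\|x-y\|_A\|u\|_A.\tag{2}$$

For $C^2$ functions, (2) means $-A\preceq\nabla^2f_i\preceq A$. It implies $f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\frac12\|u\|_A^2$. Ordinary smoothness is the case $A=LI$. No similarity between the $f_i$ is assumed.

**Definition 1.1 (Protocol).** All parties share random coins and see all messages. The coins and the transcript determine which worker sends the next bit. That bit is any measurable function of the coins, the transcript and the worker's $f_i$. The output $\hat x$ is a function of the coins and the transcript. We let $\mathcal B$ be the least worst-case number of bits that ensures $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$ on every instance satisfying the assumptions, with $A$ and $\Delta$ known.

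As in the analysis of MARINA, broadcasting is free. By Markov's inequality, our lower bounds also apply, up to constants in the cost and in $\varepsilon$, to expected cost and to the criterion $\mathbf E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

Throughout,

$$T=\frac{L\Delta}{\varepsilon^2}\ge1,\qquad \kappa_j=\min\{n\lambda_j,\sqrt{nL\lambda_j}\},\qquad d_\varepsilon=\#\Big\{j:\lambda_j>\frac{\varepsilon^2}{4\Delta}\Big\}.$$

The letters $c,C$ denote positive universal constants. Tildes hide powers of $\log(2ndT/\beta)$, where $\beta$ is the failure probability.

## 2 Band-MARINA

The method uses a subroutine that tracks the mean of maps $G_1,\dots,G_n$ with values in $\mathbb R^m$. All transmitted vectors are rounded as described in Lemma B.1, which also fixes the logarithmic parameter $R$.

> **Algorithm 1: Track**, with accuracy $\eta$. State: previous point $x'$, estimate $g$, counter $v$.
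> 1. Receive a point $x$. Unless this is the first call, also receive a public bound $\delta\ge\max_i\|G_i(x)-G_i(x')\|$ and set $v\leftarrow v+\delta$.
> 2. If this is the first call or $v>\sqrt n\,\eta$, set $g\leftarrow\frac1n\sum_iG_i(x)$ and $v\leftarrow0$.
> 3. Otherwise, if $\delta>0$, sample $\lceil R\sqrt n\,\delta/\eta\rceil$ workers independently and uniformly. Add the average of their differences $G_i(x)-G_i(x')$ to $g$.
> 4. Set $x'\leftarrow x$ and return $g$.

Let $L_l=2^{-l}L$. Band $l$ consists of the indices $j\le d_\varepsilon$ with $\lambda_j\in(L_l/2,L_l]$, and $P_l$ is the projection onto their eigenvectors. The bands $l=0,\dots,Q-1$, with $Q=\lceil\log_2(4T)\rceil$, cover all $j\le d_\varepsilon$. Each band has its own tracker, with

$$G_i=P_l\nabla f_i,\qquad\delta=\sqrt{L_l}\,\|x-x'\|_A,\qquad\eta=\frac{\varepsilon}{6\sqrt Q}.$$

> **Algorithm 2: Band-MARINA.** Start with $x=0$, $l=0$ and budget $\Delta$. While $l<Q$:
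> 1. Obtain $g$ from the tracker of band $l$ at $x$.
> 2. If $\|g\|\le3\eta$, set $l\leftarrow l+1$.
> 3. Otherwise pay $\eta^2/L_l$ from the budget, aborting if it is insufficient. Set $x\leftarrow x-\frac{\eta}{L_l}\frac g{\|g\|}$ and $l\leftarrow0$.
>
> Return $x$.

### 2.1 Convergence Results for General Non-Convex Problems

**Theorem 2.1.** Let Assumptions 1.1 and 1.2 hold. With probability at least $1-\beta$, Band-MARINA returns a point with $\|\nabla f(x)\|\le\varepsilon$. It uses $\tilde O(T)$ rounds, and its total number of bits is

$$\tilde O\Big(\sum_{j\le d_\varepsilon}\Big(n+\frac{\kappa_j\Delta}{\varepsilon^2}\Big)\Big).$$

Appendix B contains the proof. The two branches of $\kappa_j$ have different origins. A flat band is inspected only when all sharper bands are stationary. This happens about $\lambda_j\Delta/\varepsilon^2$ times, and asking everyone each time gives $n\lambda_j$. Sampling can be cheaper, but motion along the sharpest direction changes the local gradients in the flat band at rate $\sqrt{\lambda_1\lambda_j}$. Following that change gives $\sqrt{n\lambda_1\lambda_j}$.

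### 2.2 Convergence Results Under the Polyak–Łojasiewicz Condition

**Corollary 2.1.** Suppose in addition that $\|\nabla f(x)\|^2\ge2\mu(f(x)-\inf f)$ for all $x$, where $0<\mu\le L$. Started at a point with gap at most $\Delta$ and run with $\varepsilon^2=\mu\Delta$, Band-MARINA reaches gap at most $\Delta/2$ with probability at least $1-\beta$. The cost is $\tilde O\big(\sum_{j:\lambda_j>\mu/4}(n+\kappa_j/\mu)\big)$ bits.

Indeed, the returned point has gap at most $\varepsilon^2/(2\mu)$. Restarting gives linear convergence.

## 3 Lower Bound

Set $\Lambda=C\log^C(2ndT)$ for a sufficiently large universal $C$.

**Theorem 3.1.** Let $A\succeq0$ be arbitrary and $n\ge\Lambda$. For every integer $k$ with $\Lambda\le k\le d_{6\varepsilon}$,

$$\mathcal B\ \ge\ \frac k\Lambda\Big(n+\frac{\kappa_k\Delta}{\varepsilon^2}\Big).$$

Dividing by $k$ and summing loses only a factor $1+\ln d$. Together with Theorem 2.1, this gives our main result.

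**Corollary 3.1.** If $n\ge\Lambda$, then

$$\tilde\Omega\Big(\sum_{\Lambda\le j\le d_{6\varepsilon}}\Big(n+\frac{\kappa_j\Delta}{\varepsilon^2}\Big)\Big)\ \le\ \mathcal B\ \le\ \tilde O\Big(\sum_{j\le d_\varepsilon}\Big(n+\frac{\kappa_j\Delta}{\varepsilon^2}\Big)\Big).$$

Apart from logarithms, the two sides differ by a constant factor in $\varepsilon$ and by the first $\Lambda$ terms. Those terms are absorbed whenever $d_{6\varepsilon}\ge\Lambda$ and $\lambda_{\lceil\Lambda\rceil}$ is within a polylogarithmic factor of $L$. We do not resolve spectra dominated by fewer than $\Lambda$ eigenvalues, or the case $n<\Lambda$.

**Corollary 3.2.** Fix $\alpha>1$ and let $\lambda_j=Lj^{-\alpha}$. If $d\ge n\ge(2\Lambda)^\alpha$ and $T\ge10n$, then

$$\mathcal B=\tilde\Theta\Big(n^{\max\{1/\alpha,\,1/2\}}\,\frac{L\Delta}{\varepsilon^2}\Big).$$

For the upper bound, split $\sum_j\kappa_j$ at $j=n^{1/\alpha}$ and use $nd_\varepsilon\le n(4T)^{1/\alpha}\le4n^{1/\alpha}T$. For the lower bound, take $k=\lfloor n^{1/\alpha}\rfloor$ and $k=\lceil\Lambda\rceil$.

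Thus a dimension-free rate keeps the full $\sqrt n$ speedup exactly when $\alpha\ge2$. A small trace alone gives no speedup: the spectrum $(L,L/n,\dots,L/n)$ in dimension $n+1$ has trace $2L$, yet $\sum_j\kappa_j\ge nL$.

The proof, in Appendix C, places a clock along the top eigenvector. As the clock advances, the workers face $K$ mean-estimation problems in about $k$ flat directions. Each solution selects a permutation that updates a hidden address, and every stationary point reveals the final address. We show that finding this address requires solving a constant fraction of the estimation problems, at a total cost of $\Omega(nkK)$ bits.

## 4 Unknown and Rotating Curvature

### 4.1 Unknown Matrices

**Assumption 4.1.** Each $f_i$ satisfies (2) with its own matrix $A_i\succeq0$. For known numbers $L$ and $k_0\ge1$, and for $\bar A=\frac1n\sum_iA_i$,

$$\|A_i\|\le L,\qquad\operatorname{tr}A_i\le Lk_0,\qquad\sum_j\min\{1,\sqrt n\,\lambda_j(\bar A)/L\}\le k_0.$$

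> **Algorithm 3: Sketch-MARINA.** Set $x=0$, $\eta=\varepsilon/22$ and $k=\lceil Ck_0\log(2nT/\beta)\rceil$. Run at most $1+9L\Delta/(\sqrt n\,\eta^2)$ epochs:
> 1. Draw a shared $S\in\mathbb R^{d\times k}$ with independent $N(0,1/k)$ entries. Set $u=0$ and start a tracker for $G_i(u)=S^\top\nabla f_i(x+Su)$ with $\delta=\eta$.
> 2. Repeat $\lceil\sqrt n\rceil$ times: obtain $g$ at $u$. If $\|g\|\le3\eta$, return $x+Su$. Otherwise set $u\leftarrow u-\frac\eta{9L}\frac g{\|g\|}$.
> 3. Set $x\leftarrow x+Su$.

**Theorem 4.1.** Let Assumptions 1.1 and 4.1 hold. With probability at least $1-\beta$, Sketch-MARINA returns an $\varepsilon$-stationary point. It uses $\tilde O\big(k_0(n+\sqrt n\,T)\big)$ bits.

Appendix D gives the proof. When all $A_i$ equal $A$, the trace condition follows from the other two, and we obtain the entry in Table 1. We do not claim that this bound is optimal for unknown matrices.

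### 4.2 Rotating Hessians

**Theorem 4.2.** Replace Assumption 1.2 by the requirement that every $\nabla^2f_i(x)$ has operator norm at most $L$ and nuclear norm at most $E$, where $E\ge L$. If $n,d\ge\Lambda$ and $T\ge\Lambda\sqrt n$, then every protocol needs $\tilde\Omega\big(\min\{nE,\sqrt n\,dL\}\,\Delta/\varepsilon^2\big)$ bits.

For comparison, a fixed matrix of trace $E$ has $\sum_j\kappa_j\le\sqrt{nLEd}$. With $E=2L$ and $d=\sqrt n$, fixed eigenvectors cost $\tilde O(n^{3/4}T)$ bits, while rotating ones cost $\tilde\Omega(nT)$.

# Appendix

## A Basic Facts and Auxiliary Results

### A.1 Standard Inequalities

**(F1)** (Pinelis, 1994, Thm. 3.4.) Let $M_t$ be a martingale in $\mathbb R^m$ with $M_0=0$. Suppose its increments have norm at most $a$ and their conditional second moments sum to at most $v$. Then $\mathbf P(\sup_t\|M_t\|\ge x)\le2\exp\big(-\frac{x^2}{2(v+ax/3)}\big)$.

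**(F2)** (Davidson & Szarek, 2001.) A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Let $S\in\mathbb R^{d\times k}$ have independent $N(0,1/k)$ entries. For $B\succeq0$, we have $\|B^{1/2}S\|\le\sqrt{\operatorname{tr}B/k}+2\sqrt{\|B\|}$ except with probability $e^{-k/2}$. On a fixed subspace of dimension at most $k/16$, we have $\frac12\|w\|\le\|S^\top w\|\le2\|w\|$ for all $w$, except with probability $2e^{-k/32}$.

**(F3)** (Ledoux & Talagrand, 1991, Thm. 4.12.) Let $\psi$ be $a$-Lipschitz with $\psi(0)=0$, and let $\epsilon_i$ be independent uniform signs. For bounded $U\subset\mathbb R^n$,
$$\mathbf E\sup_{u\in U}\Big|\sum_i\epsilon_i\psi(u_i)\Big|\le2a\,\mathbf E\sup_{u\in U}\Big|\sum_i\epsilon_iu_i\Big|.$$

**(F4)** (McDiarmid, 1989.) Suppose a function of $m$ independent entries changes by at most $a$ when one entry changes. Then it exceeds its mean by $x$ with probability at most $e^{-x^2/(2ma^2)}$. The same holds for independent uniform permutations of total length $m$, if one transposition changes the function by at most $a$.

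**(F5)** (Borell, 1982.) Let $Z,G$ be independent standard Gaussian vectors and $\alpha\in(0,1)$. For measurable $S$,
$$\mathbf E\ln\mathbf P\big(\sqrt\alpha Z+\sqrt{1-\alpha}\,G\in S\mid Z\big)\ge\frac{\ln\mathbf P(G\in S)}{1-\alpha}.$$

**(F6)** For $m\ge C$, the space $\mathbb R^m$ contains $e^{cm}$ unit vectors whose pairwise inner products have absolute value at most $1/200$. Random sign vectors and Hoeffding's inequality show this. We call such a set a *code*.

### A.2 One Information Bound

**Lemma A.1.** Let $w$ be a random vector with $\|w\|^2\le M$. Suppose each player $i$ holds $w+G_i$, where the $G_i$ are standard Gaussian vectors independent of each other and of $w$. The transcript $\Pi$ of a deterministic protocol with at most $B$ bits satisfies, in nats and for every $\alpha\in(0,1/2]$,

$$I(w;\Pi)\le\frac M{2\alpha}+2\alpha B.$$

*Proof.* The inputs leading to a leaf $\pi$ form a product set $\prod_iS_i$. Hence its probability given $w$ is $P_w(\pi)=\prod_i\mathbf P(w+G\in S_i)$. Define probability distributions on the leaves by

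$$Q_u(\pi)=\prod_i\mathbf P(u+\sqrt{1-\alpha}\,G\in S_i),\qquad\bar Q=\mathbf E_{u\sim N(0,\alpha I)}Q_u.$$

Change the law of $u$ to $N(w,\alpha I)$, apply Jensen's inequality, and then apply (F5) to each $S_i-w$:

$$\ln\bar Q(\pi)\ge\mathbf E\ln Q_{w+\sqrt\alpha Z}(\pi)-\frac{\|w\|^2}{2\alpha}\ge\frac{\ln P_w(\pi)}{1-\alpha}-\frac M{2\alpha}.$$

The entropy of $P_w$ is at most $B$, so $\mathrm{KL}(P_w\|\bar Q)\le\frac M{2\alpha}+\frac\alpha{1-\alpha}B$. Finally, $I(w;\Pi)\le\mathbf E\,\mathrm{KL}(P_w\|\bar Q)$. ∎

## B Missing Proofs for Band-MARINA

**Lemma B.1.** Suppose Track is called at most $N$ times at adaptively chosen points. Suppose the numbers $\delta$ sum to at most $V$, and $\|\frac1n\sum_iG_i\|\le M$ at these points, with $N$ and $M$ public. Take $R=11\ln(2N/\beta)$. With probability at least $1-\beta$, all estimates have error at most $\eta$. Up to logarithms of $n,m,N,1+M/\eta$ and $1/\beta$, the number of bits is at most

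$$m\min\{nN,\ n+N+\sqrt n\,V/\eta\}.$$

*Proof.* Workers round each coordinate to the nearest multiple of $\eta/(N\sqrt m)$. Each call then adds a rounding error of norm at most $\eta/(2N)$, for a total of at most $\eta/2$.

In step 3, the transmitted vectors have norm at most $\delta\le\sqrt n\,\eta$ before rounding. Each coordinate therefore takes logarithmically many bits. In step 2, the local vectors may be large, but in each coordinate the $n$ rounded integers have a sum of absolute value at most $n(1+MN\sqrt m/\eta)$. Workers send residues modulo an integer exceeding twice this bound, and these residues determine the sum.

Between two executions of step 2, the sampling error is a martingale with one increment per sampled worker. A call with $r$ samples has increments of norm at most $2\delta/r\le2\eta/R$. Their conditional second moments sum to at most $\delta^2/r\le\delta\eta/(R\sqrt n)$. Over the whole stretch this is at most $\eta^2/R$. By (F1), the error reaches $\eta/2$ with probability at most $2e^{-3R/32}\le\beta/N$. There are at most $N$ stretches.

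Every call sends at most $Rn+1$ vectors, which gives the first bound. Step 2 is executed at most $1+V/(\sqrt n\,\eta)$ times, and step 3 sends at most $N+R\sqrt n\,V/\eta$ vectors in total. This gives the second bound. ∎

**Proof of Theorem 2.1.** The budget makes the following counts deterministic. Each sweep through the bands ends with a step or with termination. Band $l$ is called in a sweep only if that sweep is the last one or ends with a step in a band $l'\ge l$. Such a step costs at least $\eta^2/L_l$. Hence band $l$ is called at most $N_l=1+L_l\Delta/\eta^2$ times, and $\sum_lN_l=\tilde O(T)$.

A step in band $l'$ has $A$-norm at most

$$\frac\eta{\sqrt{L_{l'}}}\le\frac{\sqrt L}\eta\cdot\frac{\eta^2}{L_{l'}}.$$

The trajectory thus has $A$-length at most $\sqrt L\Delta/\eta$. By (2), the numbers $\delta$ are valid bounds, and for band $l$ they sum to at most $V_l=\sqrt{LL_l}\,\Delta/\eta$. Since $\|\nabla f(0)\|^2\le2L\Delta$, we may take $M=\sqrt{2L\Delta}+V_l$.

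Apply Lemma B.1 with failure probability $\beta/Q$. Each coordinate of band $l$ costs

$$\tilde O\Big(n+\frac\Delta{\eta^2}\min\{nL_l,\ L_l+\sqrt{nLL_l}\}\Big)$$

bits. Since $L_l\le L$, and $L_l<2\lambda_j$ within the band, the total is as claimed.

Now suppose all estimates are accurate. At a step we have $\langle\nabla f(x),g/\|g\|\rangle\ge2\eta$, so $f$ decreases by at least $2\eta^2/L_l-\eta^2/(2L_l)\ge\eta^2/L_l$. By Assumption 1.1, the method never aborts.

At termination every band has been tested at the same point, so $\sum_l\|P_l\nabla f(x)\|^2\le16Q\eta^2\le\varepsilon^2/2$. Along the remaining eigenvectors, $f$ is $\frac{\varepsilon^2}{4\Delta}$-smooth. Since $f(x)-\inf f\le\Delta$, that part of the gradient has squared norm at most $2\cdot\frac{\varepsilon^2}{4\Delta}\cdot\Delta=\varepsilon^2/2$. ∎

## C Missing Proofs for the Lower Bounds

Both lower bounds follow by rescaling one family.

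**Proposition C.1.** Let $K=2^J$, $\Lambda_0\ge C(J+1)^C$, $n\ge\Lambda_0$, $D\ge C\log(nDK)$ and $1\le\tau\le\sqrt n$. There are random $C^2$ functions $F_1,\dots,F_n$ of $(s,y,\zeta)\in\mathbb R\times\mathbb R^D\times\mathbb R^m$, with $m\le C\log^2(nDK)$ and mean $F$, and an event $\mathcal E$ of probability at least $0.99$, with the following properties.

**(a)** On $\mathcal E$, $F(0)-\inf F\le\Lambda_0K$.

**(b)** On $\mathcal E$, every Hessian of every $F_i$ is a sum of two symmetric matrices. The first has norm at most $\Lambda_0$. The second has rank at most two, and its quadratic form at $u$ has absolute value at most $\Lambda_0\sqrt n\,(\tau u_s^2+\|u_y\|^2/\tau)$.

**(c)** Any protocol that finds a point with $\|\nabla F\|\le0.01$ with probability at least $2/3$ on every instance in $\mathcal E$ uses at least $c\,nDK$ bits.

### C.1 The Construction

**Constants.** Let $n_1=\lfloor n/2\rfloor$. For a large universal $C_1\ge16$, set

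$$\theta=\frac{10^{-4}}{J+1},\qquad H=\frac{500}{\theta^2},\qquad b=C_1H,\qquad r=\lceil800(H+4b(J+1))\rceil.$$

Set $\Gamma=10^5$, $N_1=(nDK)^{13}$ and $N=N_1^2$. Fix a code $\mathcal C\subset\mathbb R^D$ with $\ln|\mathcal C|\ge cD$, and a code $c_1,\dots,c_N\in\mathbb R^\nu$ with $\nu=O(\log N)$. We call elements of $[N]$ *addresses*.

**Two scalar functions.** The bump $\phi(u)=(1-4\|u\|^2)_+^3$ is $C^2$, has bounded Hessian, and vanishes for $\|u\|\ge1/2$. Bumps around distinct codewords have disjoint supports. We have $\|\nabla\phi\|\le4$, $\phi(u)\ge1-12\|u\|^2$, and

$$\phi(u)>1-\theta\ \Rightarrow\ \|u\|\le\tfrac1{200},\qquad\theta\le\phi(u)\le1-\theta\ \Rightarrow\ \|\nabla\phi(u)\|\ge\theta^2.\tag{3}$$

The last implication follows from $\|\nabla\phi(u)\|=24\|u\|\phi(u)^{2/3}$ and $\|u\|^2\ge\theta/12$.

Let $\sigma$ be smooth and odd, with $0\le\sigma'\le1$ and $|\sigma''|\le2/25$. Require $\sigma'=1$ on $[-25,25]$ and $\sigma'=0$ outside $[-50,50]$. Put $\sigma_\tau(u)=\tau\sigma(u/\tau)$.

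**Random data.** Put $a_0=1$ and $\Xi_{j0}=\{a_0\}$ for $j\le r$. For $t=1,\dots,K$, use fresh randomness to draw:

- a uniform codeword $v_t\in\mathcal C$;
- vectors $\xi_{it}=200v_t/\sqrt{n_1}+G_{it}/\sqrt D$ for $i\le n_1$, with standard Gaussian $G_{it}$;
- a *table* $h_t=(h_{t,w})_{w\in\mathcal C}$ of independent uniform permutations of $[N]$, which defines $a_t=h_{t,v_t}(a_{t-1})$;
- *lists* $\Xi_{1t},\dots,\Xi_{rt}$ of $N_1$ addresses each, where one uniform position holds $a_t$ and the other entries are independent and uniform.

Counting a repeated entry of a list once, define

$$q_t(y)=\frac1{200\sqrt{n_1}}\sum_{i\le n_1}\sigma_\tau(\langle\xi_{it},y\rangle),\qquad M_t(z)=\frac1r\sum_{j\le r}\sum_{a\in\Xi_{jt}}\phi(z-c_a).$$

Also put $\bar v_t=\frac1{200\sqrt{n_1}}\sum_i\xi_{it}$.

**Lemma C.1.** With probability at least $0.99$, the following event $\mathcal E$ holds. For all $i,t,y$:

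1. $\|\xi_{it}\|\le3$ and $\|\bar v_t-v_t\|\le0.01$.
2. Both $|q_t(y)|$ and $|\langle\nabla q_t(y),y\rangle|$ are at most $6\max\{1,\|y\|\}$.
3. Every address other than $a_t$ occurs in at most two of the lists $\Xi_{1t},\dots,\Xi_{rt}$.

*Proof.* Item 1 follows from $\mathbf P(\|G\|>2\sqrt D)\le e^{-D/2}$ and a union bound. Item 3 fails with probability at most $KNr^3(N_1/N)^3=Kr^3/N_1$.

For item 2, let $\psi(u)$ be $\sigma_\tau(u)$ or $u\sigma_\tau'(u)$. It is odd, 5-Lipschitz and bounded by $50\sqrt n$. Boundedness settles the case $\|y\|\ge n$. Otherwise, removing the multiple of $v_t$ from every $\xi_{it}$ changes the quantity in question by at most $5\|y\|$. Consider

$$Z_R=\sup_{\|y\|\le R}\Big|\sum_i\psi\big(\langle G_{it},y\rangle/\sqrt D\big)\Big|.$$

Symmetry and (F3) give $\mathbf EZ_R\le10R\sqrt{n_1}$. Moreover, $Z_R$ is $5R\sqrt{n_1/D}$-Lipschitz in the Gaussian data. So $Z_R\le15R\sqrt{n_1}$ except with probability $e^{-D/2}$. Take a union bound over $t$, both choices of $\psi$, and dyadic $R\in[1,2n]$. The noise then contributes at most $\frac{30}{200}\max\{1,\|y\|\}$. ∎

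**Schedule.** A block of level $0$ consists of two *phases* of level $0$. A block of level $j\ge1$ consists of a phase of level $j$, then two blocks of level $j-1$, then another phase of level $j$.

Take one block of level $J$ and number its phases $p=1,\dots,P$. A phase of level $j$ has length $\ell_p=2^j$. Lay the phases out as consecutive intervals $[e_{p-1},e_p]$ with $e_0=0$. Adjacent lengths differ by a factor of at most two, and a block of level $j$ has length $(j+1)2^{j+1}$.

If $p$ opens a block, let $p^+$ be the last phase of that block and put $W_p=\ell_p$. If $p$ closes a block, let $p^+$ be the last phase of the parent block and let $W_p$ be the length of the block that $p$ closes. The last phase $P$ has no successor $P^+$. Then

$$W_p=\ell_p+\sum_{p':\,p'^+=p}W_{p'},\qquad W_p\le2(J+1)\ell_p.\tag{4}$$

*Link* $p$ joins phases $p$ and $p+1$. The link inside the $t$-th block of level $0$ is the $t$-th *estimation link*. Let $t(p)$ be the number of estimation links before phase $p$. The address of phase $p$ is $a_{t(p)}$.

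**Time profiles.** Let $Z_p=[e_p-\ell_p/16,\,e_p+\ell_p/16]$. Fix a smooth $g:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac1{16},\frac1{16}]$ and vanishes outside $[-\frac18,\frac18]$. The gates $g_p(s)=g((s-e_p)/\ell_p)$ have disjoint supports.

Fix a smooth nondecreasing $\chi$ that vanishes left of $-\frac1{16}$ and satisfies $\chi(u)+\chi(-u)=1$. Put $\chi_p(s)=\chi((s-e_p)/\ell_p)$ and $\chi_0\equiv1$, and define

$$\omega_p=\chi_{p-1}-\chi_p,\qquad\Omega_p(s)=\frac1{\ell_p}\int_0^s\omega_p,\qquad\Omega_{P^+}\equiv0.$$

The $\omega_p$ are nonnegative. Their sum is at most one, and it equals one to the left of $Z_P$. On $s\ge0$, each $\Omega_p$ rises from $0$ to $1$, and $\Omega_p\ge\Omega_{p^+}$. For $p\ge2$, we have $\Omega_p\ge1/32$ to the right of $Z_{p-1}$.

**Registers.** Each level $j$ has eight variables $z\in\mathbb R^\nu$, called registers, of weight $\ell(z)=2^j$. The coordinate vector $\zeta$ consists of the *scaled* registers $\ell(z)z$. Assign the registers cyclically to the phases of their level, and write $z_p$ for the register of phase $p$. As an exception, $z_1$ is the constant $c_{a_0}$. Put $m_p=M_{t(p)}(z_p)\in[0,1]$, so that $m_1=1$.

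**Potential.** For a permutation $h$, define

$$U_{p,h}=\sum_a\Big[\ell_{p+1}\phi(z_p-c_a)\,\sigma(\langle c_{h(a)},z_{p+1}\rangle)+\ell_p\,\phi(z_{p+1}-c_{h(a)})\,\sigma(\langle c_a,z_p\rangle)\Big].$$

Through this term, either register pulls the other toward the matching codeword. Set

$$V_p=H(\ell_pm_p+\ell_{p+1}m_{p+1})+\begin{cases}\Gamma q_t(y)+\sum_{w\in\mathcal C}\phi(y-w)\,U_{p,h_{t,w}}&\text{for the $t$-th estimation link},\\ U_{p,\mathrm{id}}&\text{otherwise},\end{cases}$$

and

$$F=bs+\frac\Gamma2\|y\|^2+\sum_z\frac{\ell(z)}2\|z\|^2-2b\sum_{p\le P}W_p(\Omega_p-\Omega_{p^+})m_p-\sum_{p<P}g_pV_p.\tag{5}$$

Informally, phase $p$ earns a reward when its register holds the correct address. Phase $p^+$ later takes over that reward, which frees the register.

Registers are reused without conflict. For $p<P$, the terms of the last two sums that involve phase $p$ depend on its register only during phases $p-1,\dots,p^++1$. A block of level $j+1$ contains four phases of level $j$, together with their phases $p^+$. Two phases sharing a register are therefore separated by a whole block of the next level. So, at any $s$, each register enters these sums through at most one phase.

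**Splitting among workers.** Formula (5) is a sum of the following parts:

- a deterministic part;
- for each $i\le n_1$, a part depending only on $(\xi_{it})_t$;
- a part depending only on the tables;
- for each $j\le r$, a part depending only on $(\Xi_{jt})_t$.

Everyone receives the deterministic part. Worker $i\le n_1$ also receives $n$ times its own part. Divide the other workers into $r+1$ nearly equal groups, one for the tables and one for each $j$. Each member receives the group's part multiplied by $n/(\text{group size})=O(r)$. The mean of the resulting $F_i$ is $F$.

**Proof of Proposition C.1(a,b).** We have $F(0)=0$, and $F\ge-bs\ge0$ for $s\le0$. For $s\ge0$, identity (4) gives

$$\sum_pW_p(\Omega_p-\Omega_{p^+})=\sum_p\ell_p\Omega_p\le2(J+1)K.$$

At most one gate is nonzero, and $V_p\le CHK+6\Gamma\max\{1,\|y\|\}$. The quadratic in $y$ absorbs the last term up to a constant. This proves (a).

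The private part of worker $i\le n_1$ is locally $O(\sqrt n)\,g_p(s)\sigma_\tau(\langle\xi_{it},y\rangle)$, with $\ell_p=1$. Its Hessian has rank at most two. Its quadratic form is bounded in absolute value by

$$C\sqrt n\big(\tau u_s^2+2|u_s|\|u_y\|+\|u_y\|^2/\tau\big)\le2C\sqrt n\big(\tau u_s^2+\|u_y\|^2/\tau\big).$$

The linear and quadratic terms in (5) have bounded Hessians. So does the reward of phase 1, because $m_1$ is constant. Every other term has amplitude at most $\mathrm{poly}(J+1)\,\ell_p$ and varies on a scale of at least $c\ell_p$ in $(s,\zeta)$. It involves $y$ only if $\ell_p=1$. Its Hessian therefore has norm at most $\mathrm{poly}(J+1)$. Bumps have disjoint supports and there are $8(J+1)$ registers, so $O(J+1)$ terms of $F_i$ are active at any point. This proves (b). ∎

### C.2 Stationary Points Reveal the Final Address

**Lemma C.2.** On $\mathcal E$, if $\|\nabla F\|\le0.01$, then $\|z_P-c_{a_K}\|\le1/200$.

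*Proof.* Because of the scaling of $\zeta$, we have $\|\nabla_zF\|\le0.01\,\ell(z)$ for every register.

*Step 1: the variable $y$.* If no estimation gate is active, then $\nabla_yF=\Gamma y$. Otherwise $\nabla_yF=\Gamma(y-g_p\nabla q_t(y))$ up to an error of norm at most $400$. Taking the inner product with $y$ and using Lemma C.1 gives $\|y\|\le7$. Consequently $|V_p|\le4H\ell_p$ for every link.

Also $|\langle\xi_{it},y\rangle|\le21$, so $\nabla q_t(y)=\bar v_t$. If $s\in Z_p$ for the $t$-th estimation link, it follows that $\|y-v_t\|\le1/50$ and $\phi(y-v_t)\ge0.99$.

Thus, for every link $p$ with $s\in Z_p$, the coupling between the two registers is $\gamma U_{p,h}$. Here $\gamma\in[0.99,1]$, and $h$ maps the address of phase $p$ to that of phase $p+1$.

*Step 2: current phases are on or off.* Call $p\ge2$ *current* if $s\in Z_{p-1}\cup[e_{p-1},e_p]\cup Z_p$. Call phase 1 current if $s\le e_1+\ell_1/16$. Only current phases have $\omega_p(s)>0$. Call a phase *off* if $m_p<\theta$ and *on* if $m_p>1-\theta$. Phase 1 is on.

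For a current $p\ge2$, write the coefficient of $-m_p$ in (5) as $\ell_pH_p$. Then

$$H\le H_p\le H+4b(J+1).$$

If $s$ lies in the zone $Z_{p'}$ of an adjacent link $p'$, the lower bound comes from that link. Otherwise it comes from $\Omega_p\ge1/32$, $\Omega_{p^+}=0$ and $b\ge16H$.

Suppose $\theta\le m_p\le1-\theta$. Wrong addresses have weight at most $2/r<\theta$, so $z_p$ lies in the correct bump and $\|z_p\|\le3/2$. The coupling contributes a gradient of norm at most $401\ell_p$. By (3),

$$\|\nabla_{z_p}F\|/\ell_p\ge H\theta^2-3/2-401>0.01,$$

a contradiction. So every current phase is on or off.

*Step 3: two current phases agree.* Let $s\in Z_p$ with $p<P$, and suppose one of the phases $p,p+1$ is on and the other is off. Write $z,\mathsf c,\ell$ for the register, correct codeword and length of the phase that is on. Write $z',\mathsf c',\ell'$ for those of the other phase. Then $\|z-\mathsf c\|\le1/200$ and $\|z'-\mathsf c'\|>1/4$.

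The vector $\nabla_{z'}F/\ell'$ equals

$$z'-\gamma\,\phi(z-\mathsf c)\,\sigma'(\langle\mathsf c',z'\rangle)\,\mathsf c'\tag{6}$$

plus a multiple of the gradient of the bump containing $z'$, if there is one.

If $\|z'\|>3/2$, there is no such bump, and (6) has norm above $1/2$. Otherwise (6) is within $0.02$ of $z'-\mathsf c'$, and we distinguish two cases.

- If $z'$ is in the correct bump, the additional term is a nonnegative multiple of $z'-\mathsf c'$, because $\sigma(\langle\mathsf c,z\rangle)>0$.
- If not, we use $|\langle c_a,z\rangle|\le0.01$ for all $c_a\ne\mathsf c$. The additional term has norm at most $4\big[\frac2r(H+4b(J+1))+0.01\,\ell/\ell'\big]\le0.09$.

In every case $\|\nabla_{z'}F\|/\ell'\ge1/4-0.11>0.01$, a contradiction.

*Step 4: the clock.* Differentiating (5) gives

$$\partial_sF=b-2b\sum_p\frac{\omega_p}{\ell_p}\Big(W_pm_p-\sum_{p'^+=p}W_{p'}m_{p'}\Big)-\sum_{p<P}g_p'V_p.$$

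By Step 1, the last sum has absolute value at most $b/4$ when $C_1$ is large. By (4), $\theta W_p/\ell_p\le1/8$.

If all current phases are off, or there is none, then $\partial_sF\ge b-b/4-b/4=b/2$. If all are on and $s$ lies to the left of $Z_P$, then (4) gives $\partial_sF\le b-\frac74b+\frac14b=-b/2$. Both contradict stationarity.

Hence $s\in Z_P$ and phase $P$ is on. The claim follows from (3). ∎

### C.3 The Cost of Finding the Final Address

Take a protocol as in Proposition C.1(c), with $B\le nDK$ bits, since otherwise there is nothing to prove. Extend it arbitrarily outside $\mathcal E$, decode $z_P$, and fix the coins. This yields a deterministic protocol on the random data whose output $\hat a$ satisfies $\mathbf P(\hat a=a_K)\ge0.66$. We treat each group of workers as one player.

Let $\mathbf P^t$ be the law obtained by replacing the table $h_t$ with an independent copy, while keeping all addresses and all other data. This cuts the chain at step $t$.

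**Lemma C.3.** For every $t$, $\mathbf P^t(\hat a=a_K)\le1/50$.

*Proof.* Condition on all $v_u$ and $\xi_{iu}$, on the addresses and lists with index below $t$, and on all permutations except $h_{u,v_u}$ for $u>t$. What remains is the uniform vector $\mathbf a=(a_t,\dots,a_K)$ and the inputs

$$X_0=(h_{u,v_u})_{u>t},\qquad X_j=(\Xi_{ju})_{u\ge t}\quad(1\le j\le r).$$

These inputs are independent given $\mathbf a$. We write $\Pr$ for this conditional law.

Marginally, $X_0$ consists of independent uniform permutations. Given $X_0$, the vector $\mathbf a$ is uniform among the $N$ paths through them. For $j\ge1$, the entries of $X_j$ are independent and uniform. Given $X_j$, the vector $\mathbf a$ is obtained by picking a uniform position in each list.

For any fixed set $G$, the quantity $\Pr(\mathbf a\in G\mid X_j)$ therefore changes by at most $2/N$ under a transposition, or by at most $1/N_1$ under a change of one entry. Put $\eta=(nDK)^{-5}$. By (F4),

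$$\Pr\Big[\Pr(\mathbf a\in G\mid X_j)>\Pr(\mathbf a\in G)+\eta\Big]\le e^{-\eta^2N_1/(8K)}\le\eta^22^{-B}.\tag{7}$$

For a node $\pi$ of the protocol tree, let $S_j(\pi)$ be the set of values of $X_j$ consistent with that player's messages. Define

$$Y_j(\pi,\mathbf a)=\frac{\Pr(X_j\in S_j(\pi)\mid\mathbf a)}{\Pr(X_j\in S_j(\pi))}.$$

Call player $j$ *informative* at $\pi$ if $Y_j>1+1/r$.

Suppose $\Pr(X_j\in S_j(\pi))\ge\eta2^{-B}$. Let $G$ be the set of $\mathbf a$ for which $j$ is informative at $\pi$, and let $x=\Pr(\mathbf a\in G\mid X_j\in S_j(\pi))$. Bayes' rule gives $x\ge(1+1/r)\Pr(\mathbf a\in G)$, while (7) gives $x\le\Pr(\mathbf a\in G)+2\eta$. Hence $x\le2(r+1)\eta$.

Let $\mathbf Q$ be the law under which $\mathbf a,X_0,\dots,X_r$ are independent with the same marginals. Let $\mathbf Q_j$ keep the joint law of $(\mathbf a,X_j)$ and make the other inputs independent. Under $\mathbf Q_j$, the conditional probability that $j$ is informative at a node is the number $x$ above. At each depth, the nodes with $\Pr(X_j\in S_j(\pi))<\eta2^{-B}$ have total probability at most $\eta$. Thus

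$$\mathbf Q_j(j\text{ is ever informative})\le B(2r+3)\eta.$$

The inputs reaching a node form a product set, so

$$\Pr(\pi,\mathbf a)=\mathbf Q_j(\pi,\mathbf a)\prod_{j'\ne j}Y_{j'}=\mathbf Q(\pi,\mathbf a)\prod_{j'}Y_{j'}.$$

One bit changes at most one of the sets $S_j$. At the first node where some player $j$ is informative, the other $r$ ratios therefore have product at most $e$. Summing over these first nodes gives

$$\Pr(\text{some player is ever informative})\le e(r+1)B(2r+3)\eta\le0.01.$$

On the remaining runs, the full product is at most $(1+1/r)^{r+1}\le4$. They contribute at most $4\,\mathbf Q(\hat a=a_K)=4/N\le0.01$. ∎

**Lemma C.4.** For each $t$ there is a set $\mathcal L_t\subset\mathcal C$, determined by the transcript and the tables, such that $|\mathcal L_t|\le N^2$ and $\mathbf P(v_t\in\mathcal L_t)\ge1/2$.

*Proof.* Given the other tables, let $S$ be the set of values of $h_t$ consistent with the table player's messages in the transcript. Call the transcript *thin* if $S$ has uniform measure below $2^{-B}/(64N)$, and then put $\mathcal L_t=\emptyset$. Otherwise let $\mathcal L_t$ contain those $w$ for which some event $\{h_{t,w}(a)=a'\}$ has probability above $2/N$ when $h_t$ is uniform on $S$.

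For each such $w$, the law of $h_{t,w}$ has relative entropy at least

$$\mathrm{KL}\big(\mathrm{Be}(2/N)\,\|\,\mathrm{Be}(1/N)\big)\ge\frac{2\ln2-1}N\ge\frac1{3N}$$

from uniform. Relative entropy to a product measure is superadditive. Hence $|\mathcal L_t|\le3N\ln(64N2^B)\le N^2$.

Condition on everything except $h_t$, including the addresses. Under $\mathbf P^t$, the table $h_t$ is uniform. Under $\mathbf P$, it is uniform conditioned on $h_{t,v_t}(a_{t-1})=a_t$, an event of probability $1/N$. So thin transcripts have total $\mathbf P$-probability at most $1/64$. Any other transcript with $v_t\notin\mathcal L_t$ is at most twice as likely under $\mathbf P$ as under $\mathbf P^t$. By Lemma C.3,

$$\mathbf P(\hat a=a_K,\ v_t\notin\mathcal L_t)\le\tfrac1{64}+\tfrac2{50}<0.06.$$

Subtracting this from $0.66$ proves the claim. ∎

**Proof of Proposition C.1(c).** Let $\mathbf v=(v_1,\dots,v_K)$, and let $\mathcal W$ collect all tables, addresses and lists. Write $\mathsf H$ for entropy. The tables are independent of $\mathbf v$, and the lists depend on it only through the addresses. Thus

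$$\mathsf H(\mathbf v\mid\mathcal W)\ge K(\ln|\mathcal C|-\ln N).$$

Lemma C.4 and Fano's inequality give $\mathsf H(v_t\mid\Pi,\mathcal W)\le1+2\ln N+\frac12\ln|\mathcal C|$. Since $D\ge C\log(nDK)$, we obtain $I(\mathbf v;\Pi\mid\mathcal W)\ge c_0DK$ for a universal $c_0>0$.

Given $\mathcal W$, the only remaining inputs are the vectors $\sqrt D(\xi_{it})_t$. They have the form required by Lemma A.1, with $M=200^2DK/n_1$. Choose $\alpha=200^2/(c_0n_1)\le1/2$. Then $c_0DK\le c_0DK/2+2\alpha B$, and so $B\ge c\,nDK$. ∎

### C.4 Proofs of Theorems 3.1 and 4.2

**Rescaling.** Given $k$ and $0<\rho\le L$, put $D=\lfloor k/2\rfloor$ and $\Lambda_0=C(1+\log_2T)^C$. Let $K$ be the largest power of two not exceeding

$$K_*=\frac{\rho\Delta}{10^4\Lambda_0\varepsilon^2}\le T,$$

provided $K_*\ge1$. If $n$ and $k$ exceed a suitable power of $C\log(2ndT)$, Proposition C.1 applies and its variables fit into $k$ dimensions. Define

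$$f_i(x)=\frac{10^4\varepsilon^2}\rho\,F_i\Big(\frac{\rho x}{100\varepsilon}\Big),$$

constant in the unused directions. Hessians are multiplied by $\rho$, and the gap is at most $\Delta$. An $\varepsilon$-stationary point of $f$ gives $\|\nabla F\|\le0.01$. Solving these instances therefore takes at least $c\,nkK_*$ bits.

**Proof of Theorem 3.1.** We first show $\mathcal B\ge c\,nk$. Let $y$ be the projection of $x$ onto the top $k$ eigenvectors, and let $v$ be uniform in a code in $\mathbb R^k$. Take

$$f_i(x)=\frac{\lambda_k}2\|y\|^2-4\varepsilon\Big\langle v+\frac{\sqrt n\,G_i}{200\sqrt k},\,y\Big\rangle.$$

With probability at least $0.99$, the vectors paired with $y$ have mean within $0.01$ of $v$. The gap is then at most $9\varepsilon^2/\lambda_k\le\Delta$, because $k\le d_{6\varepsilon}$. Every $\varepsilon$-stationary point satisfies $\|\lambda_ky/(4\varepsilon)-v\|\le0.26$ and so identifies $v$. After fixing the coins, Fano's inequality gives $I(v;\Pi)\ge ck$. Lemma A.1, with $M=200^2k/n$ and $\alpha=C/n$, gives $\mathcal B\ge c\,nk$.

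Next, use the rescaled family with

$$\tau=\min\{\sqrt n,\sqrt{L/\lambda_k}\},\qquad\rho=\frac{\tau\lambda_k}{2\sqrt n\,\Lambda_0}=\frac{\kappa_k}{2n\Lambda_0}.$$

Place $s$ along the top eigenvector, and $(y,\zeta)$ along eigenvectors $2,\dots,k$. Since $1\le\tau\le\sqrt n$,

$$\rho\Lambda_0(1+\sqrt n\,\tau)\le\tau^2\lambda_k\le L,\qquad\rho\Lambda_0(1+\sqrt n/\tau)\le\lambda_k.$$

By Proposition C.1(b), $-A\preceq\nabla^2f_i\preceq A$. If $K_*\ge1$, we get $\mathcal B\ge c\,k\kappa_k\Delta/(\Lambda_0^2\varepsilon^2)$. If $K_*<1$, the same inequality follows from $\mathcal B\ge c\,nk$. Averaging the two bounds proves the theorem. ∎

**Proof of Theorem 4.2.** Take

$$\tau=1,\qquad k=\lfloor\min\{d,\sqrt n\,E/L\}\rfloor,\qquad\rho=\frac L{3\sqrt n\,\Lambda_0}.$$

The hypotheses make $k$ large enough and give $K_*\ge1$. By Proposition C.1(b), the Hessians have operator norm at most $\rho\Lambda_0(1+\sqrt n)\le L$. Their nuclear norm is at most $\rho\Lambda_0(k+2\sqrt n)\le(E+2L)/3\le E$. The cost is at least $c\,nkK_*=\tilde\Omega(\sqrt n\,kT)$, which is the claimed bound. ∎

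## D Missing Proofs for Sketch-MARINA

By the Cauchy–Schwarz inequality, $f$ satisfies (2) with $\bar A$. Put $\rho=L/\sqrt n$.

**Lemma D.1.** Fix $x$, and let $S$ be as in Algorithm 3. Except with probability $Ce^{-ck}$, all $u$ with $\|u\|\le\eta/(3\rho)$ satisfy

$$\|\nabla f(x+Su)\|\le2\|S^\top\nabla f(x+Su)\|+14\eta.$$

*Proof.* Let $\mathcal H$ be the span of the eigenvectors of $\bar A$ with eigenvalues above $\rho$. Let $A_\perp$ be the part of $\bar A$ on $\mathcal H^\perp$. Then $\dim\mathcal H\le k_0$, $\|A_\perp\|\le\rho$ and $\operatorname{tr}A_\perp\le\rho k_0$. By (F2), we may assume

$$\|\bar A^{1/2}S\|\le3\sqrt L,\qquad\|A_\perp^{1/2}S\|\le3\sqrt\rho.$$

Independently of $S$, choose an $\eta/\sqrt\rho$-net $\mathcal N$ of $\{h\in\mathcal H:\|h\|_{\bar A}\le\sqrt L\eta/\rho\}$ in the $\bar A$-norm. It needs at most $(3n^{1/4})^{k_0}$ points. By (F2) and a union bound, we may also assume $\|w\|\le2\|S^\top w\|$ on every subspace $\mathcal H+\operatorname{span}\{\nabla f(x+h)\}$ with $h\in\mathcal N$.

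Given $u$, approximate the projection of $Su$ onto $\mathcal H$ by some $h\in\mathcal N$. Then

$$\|Su-h\|_{\bar A}\le\eta/\sqrt\rho+3\sqrt\rho\,\|u\|\le2\eta/\sqrt\rho.$$

By (2), $\nabla f(x+Su)-\nabla f(x+h)=\bar A^{1/2}\xi$ for some $\xi$ with $\|\xi\|\le2\eta/\sqrt\rho$. So $\nabla f(x+Su)=w+A_\perp^{1/2}\xi$, with $w$ in one of the subspaces above. The remainder satisfies $\|A_\perp^{1/2}\xi\|\le2\eta$ and $\|S^\top A_\perp^{1/2}\xi\|\le6\eta$. Therefore

$$\|\nabla f(x+Su)\|\le2\|S^\top w\|+2\eta\le2\|S^\top\nabla f(x+Su)\|+14\eta.\qquad∎$$

**Proof of Theorem 4.1.** In each epoch, $S$ is independent of $x$. By (F2), outside an event of probability $Cne^{-ck}$, we have $\|S^\top A_iS\|\le9L$ for all $i$, and $\|S^\top\nabla f(x)\|\le2\|\nabla f(x)\|$.

Each $G_i$ is then $9L$-Lipschitz, so $\delta=\eta$ is valid. As long as $f(x)\le f(0)$, Lemma B.1 applies with

$$N=\lceil\sqrt n\rceil,\qquad V=2\sqrt n\,\eta,\qquad M=2\sqrt{2L\Delta}+V.$$

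An epoch costs $\tilde O(nk)$ bits. Truncating overlong messages makes this bound hold on failure events too. There are $O(1+T/\sqrt n)$ epochs, which gives the stated cost.

Run each tracker with failure probability $\beta/(CT)$. With probability at least $1-\beta$, all the events above and Lemma D.1 hold in every epoch, and all estimates are accurate. As in Theorem 2.1, every step then lowers $f$ by at least $\frac32\cdot\frac{\eta^2}{9L}$. The method must therefore return before it runs out of epochs.

At that moment, $\|u\|\le2\sqrt n\,\eta/(9L)\le\eta/(3\rho)$ and $\|S^\top\nabla f(x+Su)\|\le4\eta$. Lemma D.1 gives $\|\nabla f(x+Su)\|\le22\eta=\varepsilon$. ∎
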